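# When centers can fail: A short proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The p-next center problem asks for p centers that minimize the longest trip from a user to her closest center and from there to the nearest other center. Albareda-Sambola, Hinojosa, Marín and Puerto showed that it is NP-hard through a geometric reduction and a repeated rearrangement of an optimal solution. This note proves their result by a direct reduction from vertex cover, which needs no auxiliary lemma and uses only the distances 1 and 2.

Since the original reduction produces points in the plane, a second short argument is given for Euclidean instances. It starts from the known NP-completeness of domination in grid graphs.

**Keywords:** Discrete Location, p-center, NP-hardness, Vertex Cover.

## 1 Introduction: Hardness of locating backup centers

In the p-center problem (pCP), p facilities are chosen among a set of sites so that the largest distance from a site to its closest facility is as small as possible. Its NP-hardness goes back to [6] and [7]. The p-next center problem (pNCP), introduced in [1], models users who find their closest center out of service on arrival and must continue to the center nearest to it. Later work on pNCP includes the heuristics in [9] and [12]. Its optimal value is compared with those of other center problems in [5].

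The NP-hardness of pNCP is Proposition 2.1 of [1], and we know of no other proof. The argument given there starts from the Euclidean p-center problem [10] and places a twin next to every point. It then studies the directed network that joins each center of an optimal solution to its backup. Long circuits are broken, centers of in-degree zero are relocated in successive rounds, and the remaining circuits are turned into pairs of twins, while the change in cost has to be controlled.

This analysis can be avoided by choosing an instance in which the second leg of the trip takes care of itself. We place the vertices of a graph at distance 1 from one another, and let 1 be the smallest positive distance. The second leg then has length at least 1 in every solution, and exactly 1 when all centers are vertices. What remains is a covering condition on the first leg.

The ingredients are classical. Turning the vertices of a graph into a clique and attaching one new node for each edge is the usual way to prove that domination is hard in split graphs [2, 4]. Encoding a graph by the distances 1 and 2 is standard for pCP (see [6]). The contribution here is the observation that this construction settles pNCP as it stands. For the planar case we keep the twins of [1], but replace the rearrangement of centers by a two-coloring of a tree. This is the idea behind Ore's bound on the domination number [11].

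Section 2 states the problem and contains the whole proof of NP-hardness. Section 3, which is independent of that proof, treats Euclidean instances in the plane. Section 4 closes the note.

## 2 Problem definition, notation and NP-hardness

An instance of pNCP consists of a finite set A of sites, an integer p with $2\le p\le |A|$, and distances $d_{ij}$, $i,j\in A$. The distances satisfy $d_{ii}=0$, $d_{ij}>0$ for $i\ne j$, and the triangle inequality.

A solution is a set $Q\subseteq A$ of p *centers*. The *reference center* of a site i is a center j closest to i. Its *backup center* is a center $k\neq j$ closest to j. The *cost* of i is $d_{ij}+d_{jk}$, and ties for the reference center are resolved so as to minimize this cost. We call $d_{ij}$ and $d_{jk}$ the *first* and *second legs* of the trip, and write $f(Q)$ for the largest cost of a site. The problem is to find

$$z^*=\min\{f(Q): Q\subseteq A,\ |Q|=p\}.$$

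**Example 2.1** *Take the points $0,1,\dots,5$ on a line and $p=2$. The set $\{1,4\}$ is within distance 1 of every site, but $f(\{1,4\})=1+3=4$. The set $\{2,3\}$ is worse for pCP, yet $f(\{2,3\})=2+1=3$. A reduction from a covering problem must therefore keep the second leg under control.*

A *vertex cover* of a graph is a set of vertices containing an end of every edge. Given a graph $G=(V,E)$ and an integer p, it is NP-complete to decide whether G has a vertex cover of size at most p [8]. We may assume $2\le p\le |V|$, since the other cases are decided by inspection.

**Proposition 2.1** *pNCP is NP-hard, even if the distances are symmetric and all distances between distinct sites are 1 or 2.*

**Proof:**

Given $G=(V,E)$ and p, take $A=V\cup E$ and the same p. For distinct sites i and j, let

$$
d_{ij}=\begin{cases}
1 & \text{if both are vertices, or one is an edge and the other is an end of it,}\\
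2 & \text{otherwise.}
\end{cases}
$$

The triangle inequality holds because $2\le 1+1$, and the instance is built in polynomial time. We show that G has a vertex cover of size at most p if and only if $z^*\le 2$.

Given such a cover, extend it to a set Q of exactly p vertices. Every site is within distance 1 of Q, and any two centers are at distance 1. Hence $f(Q)\le 2$.

Conversely, let Q be a solution with $f(Q)\le 2$. Every second leg has length at least 1, so every first leg has length at most 1. Thus, for each edge e, the set Q contains e or an end of e. Replacing each edge in Q by one of its ends gives a vertex cover of size at most p. Q.E.D.

Three consequences can be read from the proof.

- The distances are bounded integers, so pNCP is NP-hard in the strong sense.

- All costs are integers, so either $z^*\le 2$ or $z^*\ge 3$. Unless P = NP, no polynomial-time algorithm approximates pNCP within a factor smaller than $3/2$.

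- The rule for resolving ties is never used, so the result holds for any such rule.

## 3 Euclidean instances in the plane

The proposition in [1] is stated for general distances, and has been proved above. The instances constructed in [1] are planar, however, so we also show how to obtain hardness under that restriction.

We use the following theorem of Clark, Colbourn and Johnson [3] on domination in grid graphs. It takes the place that [10] has in the original argument.

> Given a finite set $B\subset\mathbb Z^2$ and an integer q with $1\le q\le|B|$, it is NP-complete to decide whether there is a set $D\subseteq B$, $|D|\le q$, such that every point of B is within Euclidean distance 1 of D.

Such a set D is said to *dominate* B.

The optimal value of pCP is at most that of pNCP [5, Theorem 2]. The next lemma shows that, for symmetric distances, half of the centers already suffice.

**Lemma 3.1** *If the distances are symmetric, every solution Q contains a set C with $|C|\le p/2$ such that every site is within distance $f(Q)$ of C.*

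**Proof:**

Take a minimum spanning tree of the complete graph on Q with lengths d. Each center j is adjacent in the tree to one of its closest other centers. Otherwise, adding a shortest edge at j and deleting the other edge at j of the resulting cycle would give a shorter tree.

Color the tree with two colors so that adjacent centers differ, and let C be a smallest color class. Consider a site i with reference center j, and choose as its backup a center k adjacent to j in the tree. One of j and k belongs to C, and both are within distance $d_{ij}+d_{jk}\le f(Q)$ of i. Q.E.D.

**Proposition 3.1** *pNCP is NP-hard even if the sites are points of $\mathbb Z^2$ and the distances are Euclidean.*

**Proof:**

Given B and q, create the twin sites $10b$ and $10b+(1,0)$ for each $b\in B$, and let $p=2q$. We show that B is dominated by at most q of its points if and only if $z^*\le 11$.

Given such a dominating set, extend it to exactly q points of B and open both twins of each. Every site has a center within distance 10, and every center has another one at distance 1. Hence $z^*\le 11$.

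Conversely, let Q be a solution with $f(Q)\le 11$, and take C from Lemma 3.1. Let D consist of the points of B with at least one twin in C, so that $|D|\le q$. For each $b\in B$, the site $10b$ is within distance 11 of C, and hence within distance 12 of $10b'$ for some $b'\in D$. Then $\|b-b'\|\le 1.2<\sqrt2$. Since b and $b'$ are integer points, $\|b-b'\|\le 1$. Therefore D dominates B. Q.E.D.

## 4 Conclusions

The NP-hardness of pNCP follows directly from that of vertex cover. Once the vertices are placed at mutual distance 1, no information about the structure of optimal solutions is needed. For Euclidean instances in the plane, the reduction starts from domination in grid graphs, and one two-coloring of a spanning tree recovers the dominating set. The factor $3/2$ in Section 2 is a by-product of the reduction, and we do not claim that it is the best possible.
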